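# Two Task Orders Suffice for Cyclic Coordinate Descent and Continual Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Visiting $n$ coordinates or tasks in a fixed cyclic order can be $n^2$ times slower than sampling them at random, even when the order is chosen optimally or alternated with its reverse. We show that one additional stored order nearly closes this gap. Alternating between an arbitrary order and a single random permutation, drawn once and reused forever, attains the convergence rate of independent sampling up to a factor $O(\log^2 n)$ on every positive definite quadratic. The guarantee holds with high probability for all initial points simultaneously, and the factor cannot be reduced below order $(\log n/\log\log n)^2$. The result extends to blocks of any size. It also yields a fixed preconditioner that matches accelerated coordinate descent up to one logarithm, and a periodic curriculum whose forgetting depends only polylogarithmically on the number of tasks.

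## 1. Introduction

Many learning algorithms process a finite collection of objects one at a time. Coordinate descent visits coordinates, the Kaczmarz method and stochastic gradient descent (SGD) visit examples, and a continual learner visits tasks. The simplest schedule fixes an order and repeats it, but its worst-case behavior is poor. On a quadratic in $n$ variables whose normalized Hessian has smallest eigenvalue $\sigma$, independent sampling reduces the error by a constant factor in $1/\sigma$ passes (Leventhal & Lewis, 2010; Nesterov, 2012). A cyclic order can need order $n^2/\sigma$ passes (Sun & Ye, 2021).

The obvious repairs fail. The hard instance of Sun & Ye is invariant under permutations, so neither shuffling once nor optimizing the order helps. Alternating an order with its reverse leaves a gap of the same size (Xiao et al., 2021). This raises the question of whether any short periodic schedule can compete with random sampling. To our knowledge, no schedule with a bounded number of passes per period was known to come within a subpolynomial factor.

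Periodic schedules have practical advantages. Data stored in two layouts can be read sequentially for the whole run, and a curriculum can be fixed in advance. Moreover, every period applies the same linear map, so it can serve as a preconditioner for the conjugate gradient method.

The hard instance suggests a remedy. When all tasks are nearly parallel, a pass mainly damps the differences between residuals of consecutive tasks. A residual pattern that varies slowly along the order survives, and it also varies slowly along the reverse order. It cannot vary slowly along a second, random order, because a union of random cycles is an expander (Friedman, 2008). For general tasks this picture is only a heuristic, since distant tasks in the order can interact strongly.

Here we prove that the remedy works for all instances. Our argument rests on two principles. First, a pass in any order that makes little progress leaves a residual that is spread over many tasks. Second, a random pass detects all such residuals at once. Together they show that two stored orders lose only a squared logarithm. We then show that this loss is nearly sharp and that every pair of orders chosen before the instance suffers a polynomial loss. Finally, we apply the result to coordinate descent and continual regression.

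## 2. Related Work

Linear convergence under independent sampling was established by Strohmer & Vershynin (2009) for the Kaczmarz method and by Leventhal & Lewis (2010) and Nesterov (2012) for coordinate descent. Kim et al. (2025) showed that its asymptotic rate on a quadratic is never better than $(1-\sigma/n)^2$ per step, so $1/\sigma$ passes is the right benchmark. The closest works to ours are the lower bounds of Sun & Ye (2021) and Xiao et al. (2021), and the study of a single reordering by Oswald & Zhou (2017). The latter showed that a well-chosen order removes a logarithmic factor from the classical Gauss–Seidel bound. The polynomial gap remains.

Coordinate descent with a fresh permutation in every pass was analyzed by Lee & Wright (2019), Sun et al. (2020) and Kim et al. (2025), and its tight complexity is the subject of a recent preprint (arXiv:2612.09654). Reusing a permutation poses a different difficulty. A fresh permutation is independent of the current error, so progress in expectation for each fixed error is enough. A stored permutation must work for all errors at once, including those it creates. For a single pass, these two notions of progress can differ by a factor of order $n^2$.

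In continual linear regression with $n$ tasks and $T$ task visits, the worst-case forgetting of a cyclic order is $\Omega(n^2/T)$ for $T\ge n^2$ (Evron et al., 2022) and $O(n^3/T)$ (Swartworth et al., 2023). Independent sampling removes the dependence on $n$ (Evron et al., 2025; Schliserman & Koren, 2026). We reduce this dependence to a polylogarithm while keeping the schedule periodic.

Several of our tools have precedents. The description of a pass through the triangular part of a Gram matrix is classical (Björck & Elfving, 1979), and it appears for continual learning in Li & Hiratani (2025). Using triangularity together with a positive symmetric part goes back to Matsaev's work on Volterra operators (see Gohberg & Krein, 1970). Our concentration lemma uses the trace exponential method (Ahlswede & Winter, 2002; Tropp, 2011), with a data-dependent normalization related to online row sampling (Cohen et al., 2016). The numerical range step in Appendix C follows Swartworth et al. (2023).

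## 3. Convergence under Two Orders

### 3.1 Model Setting

Consider $n$ tasks, where task $i$ is given by a matrix $V_i\in\mathbb R^{d\times r_i}$ with $r_i\ge1$ and spectral norm $\|V_i\|\le1$. A visit to task $i$ updates the error vector $x\in\mathbb R^d$ by

$$x\leftarrow (I-V_iV_i^T)\,x. \tag{1}$$

Let $V=[V_1,\dots,V_n]\ne0$ and $N=\sum_i r_i$. We call $V^Tx$ the *residual* and $C=V^TV$ the *similarity matrix*, and we denote the smallest nonzero eigenvalue of $C$ by $\sigma$. Eq. 1 covers three standard algorithms.

- **Exact block coordinate descent.** Let $f$ be a convex quadratic with minimizer $w^*$, rescaled so that the diagonal blocks of its Hessian $C$ are identities. Write $C=V^TV$ and $x=V(w-w^*)$. Then $f(w)-f(w^*)=\frac12\|x\|^2$, and minimizing over block $i$ gives Eq. 1. For single coordinates, $N=n$.
- **Continual linear regression, or block Kaczmarz.** Suppose that the tasks $(X_i,y_i)$ share a solution $w^*$. Training to convergence on task $i$ gives Eq. 1 with $x=w-w^*$, where the columns of $V_i$ form an orthonormal basis of the row space of $X_i$ (Evron et al., 2022).
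- **SGD on interpolating least squares.** A gradient step on $\frac12\|X_iw-y_i\|^2$ with step size $\eta\le\|X_i\|^{-2}$ gives Eq. 1 with $V_i=\sqrt\eta\,X_i^T$.

For $x$ in the range of $V$, a uniformly sampled visit multiplies $\|x\|^2$ by at most $1-\sigma/n$ in expectation. Thus $n$ such visits give a factor of at most $e^{-\sigma}$.

A *pass* in order $\pi$ visits $\pi(1),\dots,\pi(n)$, and we denote its linear map by $\Pi_\pi$. We study the schedule $\pi,\tau,\pi,\tau,\dots$, in which each *period* applies $G=\Pi_\tau\Pi_\pi$. The first order $\pi$ is arbitrary and may depend on the tasks. The second order $\tau$ is drawn once, uniformly at random.

### 3.2 Analysis of One Period

For a period that starts at $x$, let $x_0=\Pi_\pi x$, and let $x_s$ be the error after $s$ visits of the second pass. Thus $x_n=Gx$. For $\delta\in(0,1)$, define

$$h=\lceil n/2\rceil,\qquad \ell=\log(6N^2/\delta),\qquad K=1400\,\ell .$$

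Our main result bounds the residuals within a period by the progress of that period (see Appendix A for the proof).

**Theorem 3.1.** *Fix any tasks and any first order $\pi$. With probability at least $1-\delta$ over $\tau$, every $x\in\mathbb R^d$ satisfies*

$$\frac1h\sum_{s=0}^{h-1}\|V^Tx_s\|^2\le K^2\left(\|x\|^2-\|Gx\|^2\right). \tag{2}$$

*On the same event, for every $x$ in the range of $V$ and every $m\ge1$,*

$$\|G^mx\|^2\le\left(1+\frac{\sigma}{K^2}\right)^{-m}\|x\|^2. \tag{3}$$

The good event depends only on $V$, $\pi$ and $\tau$. The initialization and the target $w^*$ may therefore be chosen adversarially after $\tau$ is revealed. Note also that the largest eigenvalue of $C$, which can be as large as $n$, does not enter the bound.

### 3.3 Roles of the Two Passes

The first pass restricts the shape of the residual. Label the tasks so that $\pi$ is the identity. Let $D$ be the block diagonal part of $C$, let $C^U$ be its strictly upper block triangular part, and put

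$$B=C^U+D-I. \tag{4}$$

The residual after the first pass is $-Bz$, where $\|z\|^2$ is at most the progress of that pass. Slow convergence thus comes from large singular values of $B$. Because $B$ is block triangular, the diagonal blocks of $(I+tB)^{-1}$ are known exactly, however strongly the tasks interact. We use this to express all slow residuals through one matrix whose block rows have bounded norm (Lemma A.2).

The second pass exploits this shape. The matrix just described does not depend on $\tau$, and no single task carries much of its weight. Matrix concentration then applies at the cost of a logarithm (Lemma A.4). The residual changes while it is being sampled, so we need a concentration inequality whose normalization grows with the progress already made (Lemma A.3).

## 4. Limits of Stored Orders

We next ask whether the logarithm and the randomness in Theorem 3.1 are needed. Both lower bounds below hold for single-coordinate descent. They use the fact that $k$ equally correlated coordinates, visited in one repeated order, need order $k^2/\sigma$ passes. The proofs are in Appendix B.

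### 4.1 Impact of the Number of Orders

Consider a period of $q\ge2$ passes, and let $G$ be the product of their maps. The first order is arbitrary, and the other $q-1$ are independent and uniform. If the problem contains many small groups of coordinates, then some group is likely to be visited in the same relative order in every pass.

**Theorem 4.1.** *Let $0<\sigma\le\frac12$ and $n\ge16$, and suppose that*

$$k=\left\lfloor\frac{\log n}{2(q-1)\log\log n}\right\rfloor\ge32 .$$

*There is an $n\times n$ Hessian with unit diagonal and smallest eigenvalue $\sigma$ such that, with probability at least $1-\exp(-\lfloor n/k\rfloor/\sqrt n)$,*

$$\|G^m\|^2\ge\exp\left(-500\,\sigma qm/k^2\right)\quad\text{for all }m\ge1 .$$

For two orders and constant $\delta$, the worst-case slowdown therefore lies between order $(\log n/\log\log n)^2$ and order $\log^2n$. The same lower bound holds for every fixed $q$. Hence almost all of the benefit of a bounded number of random orders is obtained with the second order.

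### 4.2 Impact of Randomness

If the instance may depend on both orders, a polynomial gap returns.

**Theorem 4.2.** *Let $0<\sigma\le\frac12$ and $n\ge1024$. For every pair of orders $(\pi,\tau)$, there is an $n\times n$ Hessian with unit diagonal and smallest eigenvalue $\sigma$ such that $\|G^m\|^2\ge\exp(-1000\,\sigma m/n)$ for all $m\ge1$.*

The table collects the worst-case numbers of passes needed for a constant-factor reduction.

| Schedule | Passes | Source |
|---|---|---|
| Independent sampling | $O(1/\sigma)$ | Leventhal & Lewis (2010) |
| One order, even the best one | $\Omega(n^2/\sigma)$ | Sun & Ye (2021) |
| One order and its reverse | $\Omega(n^2/\sigma)$ | Xiao et al. (2021) |
| Two orders fixed before the instance | $\Omega(n/\sigma)$ | Theorem 4.2 |
| Any order and one stored random order | $O(\log^2 n/\sigma)$ | Theorem 3.1 |
| Any order and one stored random order | $\Omega\big((\log n/\log\log n)^2/\sigma\big)$ | Theorem 4.1 |

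## 5. Application to Coordinate Descent and Continual Regression

Both corollaries below hold on the event of Theorem 3.1 and use no further randomness. Their proofs are in Appendix C.

### 5.1 Acceleration by Conjugate Gradients

Following a period by its mirror image gives the symmetric map $G^TG$. As with the symmetric sweeps of Björck & Elfving (1979), this map can be combined with conjugate gradients.

**Corollary 5.1.** *Consider block coordinate descent on a positive definite quadratic. The four passes $\pi$, $\tau$, reversed $\tau$ and reversed $\pi$ define a symmetric positive definite preconditioner, under which the condition number is at most $1+K^2/\sigma$. For $0<\varepsilon<1$, preconditioned conjugate gradients reduces the objective gap by a factor $\varepsilon$ in*

$$O\left(\sigma^{-1/2}\,\ell\,\log(2/\varepsilon)\right)$$

*iterations. Each iteration uses four passes and one multiplication by the Hessian.*

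For single coordinates, this matches the pass complexity of accelerated randomized coordinate descent (Nesterov, 2012; Lee & Sidford, 2013) up to the factor $\ell$. The method needs no estimate of $\sigma$.

### 5.2 Forgetting without a Spectral Gap

In continual learning, $\sigma$ may be arbitrarily small, so bounds that do not involve it are of particular interest. Once all tasks have been seen, forgetting is measured by

$$F(w)=\frac1n\sum_{i=1}^n\|X_iw-y_i\|^2 .$$

**Corollary 5.2.** *Consider continual linear regression started at zero, with $\|X_i\|\le1$ and a common solution $w^*$. Run $m$ periods, that is, $T=2nm$ visits. Let $w_s$ be the weights after $s$ visits of the final pass. Then*

$$\frac1h\sum_{s=0}^{h-1}F(w_s)\le\frac{400\,K^3\,\|w^*\|^2}{T}.$$

By convexity, the average of these weights satisfies the same bound. The gain does not come from averaging. For any single repeated order and large $T$, the forgetting can remain $\Omega(n^2/T)$ at every step of the run (Appendix C.2).

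## 6. Discussion

We showed that the polynomial gap between cyclic and randomized updates can be removed with a period of two passes. An arbitrary pass forces slow residuals to spread across tasks, and one stored random pass then detects all of them. The resulting schedule is within a squared logarithm of independent sampling, and this factor is sharp up to $(\log\log n)^2$.

### Limitations

Our analysis concerns linear updates with a common fixed point. It does not cover non-quadratic objectives or regression tasks with conflicting labels. The constant in $K$ is large, so the bounds describe scaling and do not predict performance at moderate $n$. We report no experiments. Corollary 5.2 controls the first half of the final pass rather than its last iterate. Finally, we leave open the remaining $(\log\log n)^2$ factor, and whether two orders tailored to the instance can always achieve a constant slowdown.

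## Impact Statement

This is a theoretical study of update schedules. It may help reduce the cost of reshuffling large datasets, and we foresee no specific societal risks.

---

## A. Analysis of the Two-Order Schedule

The component of $x$ orthogonal to the range of $V$ never changes and contributes to neither side of Eq. 2. We therefore restrict to that range and assume $d\le N$. We also label the tasks so that $\pi$ is the identity. Symmetric matrices are identified with their quadratic forms, and $\preceq$ denotes the semidefinite order.

### A.1 The Error and Residual after One Pass

**Lemma A.1.** *Suppose that visits to distinct tasks take $x$ to $x'$. Define the step vector $z\in\mathbb R^N$ as follows: its block $z_i$ is $V_i^T$ times the error just before the visit to $i$, and it is zero if $i$ is not visited. Then $x-x'=Vz$, and*

$$\|z\|^2\le\|x\|^2-\|x'\|^2\le2\|z\|^2, \tag{5}$$

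$$\|x-x'\|^2\le2\|z\|^2+2\|z\|\,\|V^Tx'\|. \tag{6}$$

*If the visits are $1,\dots,n$, then $V^Tx'=-Bz$.*

*Proof.* The visit to $i$ subtracts $V_iz_i$ from the error. It lowers the squared norm by $2\|z_i\|^2-\|V_iz_i\|^2$, which lies between $\|z_i\|^2$ and $2\|z_i\|^2$. Summing gives Eq. 5. Expanding $x=x'+Vz$ gives

$$\|x-x'\|^2=\|x\|^2-\|x'\|^2-2\langle z,V^Tx'\rangle,$$

which implies Eq. 6. For the visits $1,\dots,n$,

$$V_i^Tx'=z_i-V_i^TV_iz_i-\sum_{j>i}V_i^TV_jz_j=-(Bz)_i .\qquad\square$$

### A.2 Residuals Left by an Arbitrary Order

**Lemma A.2.** *Let $0<t\le\frac13$. There is a matrix $U\in\mathbb R^{N\times(N+d)}$, depending only on $V$, $\pi$ and $t$, such that $U$ and its block rows $U_1,\dots,U_n$ satisfy*

$$\|U\|^2\le1/t,\qquad \|U_i\|\le1 . \tag{7}$$

*Moreover, whenever $v=-Bz-V^Tu$, we have $v=U\xi$ with*

$$\xi=\left(\sqrt t\,v-z/\sqrt t,\ u\right). \tag{8}$$

*Proof.* Write $D_i=V_i^TV_i$, so that $0\preceq D_i\preceq I$. The matrix $I+tB$ is block upper triangular with positive definite diagonal blocks $I-t(I-D_i)$. Its inverse $R$ therefore exists and has diagonal blocks $R_{ii}=(I-t(I-D_i))^{-1}$. Define

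$$U=R\,[\sqrt t\,B,\ -V^T].$$

If $v=-Bz-V^Tu$, then $(I+tB)v=B(tv-z)-V^Tu$. Multiplying by $R$ gives $v=U\xi$.

Since $B+B^T=C+D-2I$, we have

$$(I+tB)(I+tB)^T=t\,(tBB^T+C)+H,\qquad H=(1-2t)I+tD\succeq0 .$$

Multiplying by $R$ on the left and $R^T$ on the right yields

$$t\,UU^T=I-RHR^T. \tag{9}$$

This proves $\|U\|^2\le1/t$.

Because $H$ is block diagonal and positive semidefinite, $(RHR^T)_{ii}\succeq R_{ii}H_{ii}R_{ii}^T$. The latter matrix is a function of $D_i$. On an eigenvector of $D_i$ with eigenvalue $1-c$, where $c\in[0,1]$, it takes the value

$$\frac{1-t-tc}{(1-tc)^2}.$$

This value is at least $1-t$. Indeed,

$$1-t-tc-(1-t)(1-tc)^2=tc\,\big[(1-t)(2-tc)-1\big]\ge0,$$

since $(1-t)(2-tc)\ge\frac23\cdot\frac53>1$. The $i$th diagonal block of Eq. 9 now gives $U_iU_i^T\preceq I$. $\square$

### A.3 Concentration with a Growing Normalization

**Lemma A.3.** *Let $Z_1,\dots,Z_m$ be $p\times p$ matrices adapted to a filtration $(\mathcal F_s)$ on a finite probability space. Let $M_1\preceq\dots\preceq M_m$ be positive definite matrices such that $M_s$ is $\mathcal F_{s-1}$-measurable and $0\preceq Z_s\preceq M_s$. Put $\bar Z_s=\mathbb E[Z_s\mid\mathcal F_{s-1}]$. For every $\delta'\in(0,1)$, with probability at least $1-\delta'$,*

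$$\sum_{s=1}^m\bar Z_s\preceq2\sum_{s=1}^mZ_s+4\log(pm/\delta')\,M_m .$$

*Proof.* Define

$$S_s=\sum_{j\le s}\left(\tfrac14\bar Z_j-\tfrac12Z_j\right),\qquad \Phi(S,M)=\operatorname{tr}\exp\left(M^{-1/2}SM^{-1/2}\right).$$

We first update $S$ while keeping $M$ fixed. Condition on $\mathcal F_{s-1}$, and let $Y=M_s^{-1/2}Z_sM_s^{-1/2}$, $\bar Y=\mathbb EY$ and $\Delta=\frac14\bar Y-\frac12Y$. Since $0\preceq Y\preceq I$, we have $\|\Delta\|\le1$ and hence $e^\Delta\preceq I+\Delta+\Delta^2$. Furthermore,

$$\mathbb E\Delta=-\tfrac14\bar Y,\qquad \mathbb E\Delta^2=\tfrac14\mathbb E[Y^2]-\tfrac3{16}\bar Y^2\preceq\tfrac14\bar Y .$$

Thus $\mathbb Ee^\Delta\preceq I$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+\Delta}\le\operatorname{tr}(e^Ae^\Delta)$ for symmetric matrices. It gives

$$\mathbb E\left[\Phi(S_s,M_s)\mid\mathcal F_{s-1}\right]\le\Phi(S_{s-1},M_s). \tag{10}$$

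We next update $M$ while keeping $S$ fixed. The $j$th largest eigenvalue of $M^{-1/2}SM^{-1/2}$ is

$$\lambda_j(S,M)=\max_{\dim\mathcal W=j}\ \min_{0\ne v\in\mathcal W}\frac{v^TSv}{v^TMv}.$$

Suppose that $M'\succeq M$ and $\lambda_j(S,M')>0$. On a maximizing subspace for $M'$ the numerator is positive, so replacing $M'$ by $M$ cannot decrease the quotient. Hence $\lambda_j(S,M')\le\max\{0,\lambda_j(S,M)\}$ for every $j$, and

$$\Phi(S,M')\le\Phi(S,M)+p. \tag{11}$$

Starting from $\Phi(0,M_1)=p$, Eqs. 10 and 11 give $\mathbb E\Phi(S_m,M_m)\le pm$. By Markov's inequality, $\Phi(S_m,M_m)\le pm/\delta'$ with probability at least $1-\delta'$. On that event $S_m\preceq\log(pm/\delta')M_m$, which is the claim. $\square$

### A.4 Residuals Detected by a Random Order

Fix $t\in(0,\frac13]$ and a matrix $U\in\mathbb R^{N\times(N+d)}$ that satisfies Eq. 7 and does not depend on $\tau$. For a parameter $\theta=(\xi,u)\in\mathbb R^{N+d}\times\mathbb R^d$, define $u_0=u$ and

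$$g_s=U_{\tau(s)}\xi+V_{\tau(s)}^Tu_{s-1},\qquad u_s=u_{s-1}-V_{\tau(s)}g_s,\qquad b_s=\sum_{j=1}^s\|g_j\|^2. \tag{12}$$

The vectors $g_s$ and $u_s$ are linear in $\theta$, with coefficients determined by $\tau(1),\dots,\tau(s)$.

**Lemma A.4.** *With probability at least $1-\delta$, every $\theta$ satisfies*

$$\frac1h\sum_{s=0}^{h-1}\|U\xi+V^Tu_s\|^2\le100\,\ell\left(2\|\theta\|^2+b_h/t\right).$$

*Proof.* We begin with a deterministic bound on the state. With $i=\tau(s)$, Eq. 12 gives

$$\|u_s\|^2-\|u_{s-1}\|^2=2\langle U_i\xi,g_s\rangle-2\|g_s\|^2+\|V_ig_s\|^2\le2\langle U_i\xi,g_s\rangle .$$

No task is visited twice. Hence the Cauchy–Schwarz inequality and Eq. 7 imply

$$\|u_s\|^2\le\|u\|^2+2\|U\xi\|\sqrt{b_s}\le\|u\|^2+\|\xi\|^2+b_s/t .$$

Consequently,

$$\|\xi\|^2+\|u_s\|^2\le Q_s(\theta):=2\|\theta\|^2+b_s/t. \tag{13}$$

The quadratic forms $Q_s$ are positive definite and nondecreasing in $s$.

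Define the fixed quadratic forms $Y_i(\xi,u)=\|U_i\xi+V_i^Tu\|^2$, which satisfy $Y_i\preceq2I$. For a set $J$ of tasks, write $Y_J=\sum_{i\in J}Y_i$. We take

$$J=\{\tau(h),\dots,\tau(n)\},$$

so that $|J|\ge n/2$. We apply Lemma A.3 twice with $\delta'=\delta/2$. In both applications $p=N+2d\le3N$ and $m\le N$, so $\log(pm/\delta')\le\ell$.

*Revealing the order from the beginning.* Reveal $\tau(1),\dots,\tau(h)$ one at a time, and set

$$Z_s(\theta)=\|g_s\|^2,\qquad M_s=2Q_{s-1}.$$

The form $M_s$ is known before step $s$, and $Z_s\preceq M_s$ by Eq. 13. The conditional mean $\bar Z_s(\theta)$ is the average of $Y_i(\xi,u_{s-1})$ over the unvisited tasks. On every realization, these tasks include $J$ and number at most $n$. Lemma A.3 therefore gives, for all $\theta$,

$$\frac1n\sum_{s=0}^{h-1}Y_J(\xi,u_s)\le2b_h+8\ell\,Q_h(\theta). \tag{14}$$

*Revealing the order from the end.* Reveal $\tau(n),\dots,\tau(h)$ one at a time, and set $Z_s=Y_{\tau(n+1-s)}$ and $M_s=2I$. At each step the unrevealed tasks include the complement $J^c$, so $\bar Z_s\succeq Y_{J^c}/n$. There are at least $n/2$ steps. Lemma A.3 gives $\frac12Y_{J^c}\preceq2Y_J+8\ell I$, and hence

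$$\sum_{i=1}^nY_i\preceq5Y_J+16\ell I. \tag{15}$$

By a union bound, Eqs. 14 and 15 hold together with probability at least $1-\delta$. Eq. 15 is a matrix inequality, so we may evaluate it at $(\xi,u_s)$ even though $u_s$ depends on $\tau$. Averaging over $s$ and using Eqs. 13 and 14 with $n/h\le2$, we obtain

$$\frac1h\sum_{s=0}^{h-1}\|U\xi+V^Tu_s\|^2\le20\,b_h+96\,\ell\,Q_h(\theta).$$

Finally, $20b_h\le\frac{20}3Q_h(\theta)\le4\ell Q_h(\theta)$, because $t\le\frac13$ and $\ell\ge\log6>\frac53$. $\square$

### A.5 Proof of Theorem 3.1

Set $t=1/(1600\ell)$ and take $U$ from Lemma A.2. This matrix does not depend on $\tau$, so the event of Lemma A.4 has probability at least $1-\delta$. We work on this event, and the rest of the argument is deterministic.

Fix $x$, and write

$$E=\|x\|^2-\|Gx\|^2,\qquad a=\left(\frac1h\sum_{s=0}^{h-1}\|V^Tx_s\|^2\right)^{1/2}.$$

Let $z$ and $z'$ be the step vectors of the first and second passes. By Eq. 5, $\|z\|^2+\|z'\|^2\le E$.

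Choose $x_*\in\{x_0,\dots,x_{h-1}\}$ with $\|V^Tx_*\|\le a$, and put

$$v=V^Tx_*,\qquad u=x_0-x_* .$$

Applying Eq. 6 to the visits between $x_0$ and $x_*$ gives

$$\|u\|^2\le2\|z'\|^2+2a\|z'\|\le2E+ta^2+\|z'\|^2/t. \tag{16}$$

By Lemma A.1, $v=V^Tx_0-V^Tu=-Bz-V^Tu$. Lemma A.2 then gives $v=U\xi$, with $\xi$ as in Eq. 8.

For the parameter $\theta=(\xi,u)$, the recursion in Eq. 12 reproduces the second pass. Indeed, if $u_{s-1}=x_{s-1}-x_*$, then

$$g_s=V_{\tau(s)}^Tx_*+V_{\tau(s)}^T(x_{s-1}-x_*)=V_{\tau(s)}^Tx_{s-1},$$

and so $u_s=x_s-x_*$. By induction, $U\xi+V^Tu_s=V^Tx_s$ for every $s$, and $b_h\le\|z'\|^2\le E$.

Eqs. 8 and 16 bound the size of this parameter:

$$\|\theta\|^2\le2ta^2+\frac{2\|z\|^2}t+2\|u\|^2\le4ta^2+\frac{2E}t+4E\le4ta^2+\frac{5E}{2t}.$$

The last step uses $t\le\frac18$. Lemma A.4 now yields

$$a^2\le100\,\ell\left(8ta^2+\frac{6E}t\right)=\frac{a^2}2+960000\,\ell^2E .$$

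Thus $a^2\le1920000\,\ell^2E\le K^2E$, which is Eq. 2.

If $x$ lies in the range of $V$, so does every $x_s$. Then $\|V^Tx_s\|^2\ge\sigma\|x_s\|^2\ge\sigma\|Gx\|^2$, and Eq. 2 gives $(1+\sigma/K^2)\|Gx\|^2\le\|x\|^2$. This holds for all such $x$, so it can be iterated to give Eq. 3. $\square$

## B. Analysis of the Lower Bounds

### B.1 Equally Correlated Coordinates

Let $A_k=\sigma I_k+(1-\sigma)\mathbf 1\mathbf 1^T$. For $k\ge2$, this matrix has unit diagonal and smallest eigenvalue $\sigma$. It is the instance of Sun & Ye (2021), also analyzed by Lee & Wright (2019). We include a short proof of the estimate that we need.

**Lemma B.1.** *Let $k\ge32$ and $0<\sigma\le\frac12$. The map $\Pi$ of one coordinate descent pass on $A_k$, in any order, has spectral radius $\rho(\Pi)$ satisfying $\rho(\Pi)^2\ge\exp(-500\sigma/k^2)$.*

*Proof.* By symmetry, take the order $1,\dots,k$. We may compute eigenvalues in the coordinates $w-w^*$, because $V$ is invertible. Put $\beta=1-\sigma$ and $\gamma=\sigma/\beta\le1$.

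Let $c_1,\dots,c_k$ be the initial coordinates, and let $c_{k+i}$ be the updated value of coordinate $i$. Then

$$c_s=-\beta\,(c_{s-1}+\dots+c_{s-k+1})\qquad(k<s\le2k).$$

For $\omega\notin\{0,1\}$, the sequence $c_s=\omega^{-s}$ solves this recursion exactly when

$$\omega^k=1+\gamma(1-\omega). \tag{17}$$

In that case $\omega^{-k}$ is an eigenvalue of $\Pi$.

On the disk $|\zeta|\le8/k$, we have $|1-e^\zeta|\le|\zeta|e^{|\zeta|}\le11/k<\frac12$. The principal logarithm of $1+\gamma(1-e^\zeta)$ thus has modulus below one. Hence

$$\zeta\mapsto\frac{2\pi\mathrm i+\log\left(1+\gamma(1-e^\zeta)\right)}k$$

maps the disk continuously into itself and never vanishes. By Brouwer's theorem it has a fixed point, which satisfies $0<|\zeta|\le\frac14$. Then $\omega=e^\zeta\ne1$ solves Eq. 17.

If $|\omega|\le1$, the claim is immediate. Otherwise, Eq. 17 gives

$$|\omega|^{2k}=1+\gamma(1-|\omega|^2)+\gamma(1+\gamma)|1-\omega|^2\le1+4\sigma\,(11/k)^2\le e^{500\sigma/k^2},$$

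where we used $\gamma(1+\gamma)=\sigma/\beta^2\le4\sigma$. $\square$

### B.2 Proof of Theorem 4.1

Take a block diagonal Hessian with $\lfloor n/k\rfloor$ copies of $A_k$ and an identity block on the remaining coordinates. The dynamics decouple across these groups.

A uniform permutation induces independent uniform orders on disjoint groups. The events that all $q$ passes agree on a group are therefore independent across groups. Each has probability

$$(k!)^{-(q-1)}\ge e^{-(q-1)k\log k}\ge n^{-1/2},$$

where we used $k\le\log n$ and the definition of $k$. Some group has this property with probability at least $1-\exp(-\lfloor n/k\rfloor/\sqrt n)$.

On that group, $G$ acts as $\Pi^q$. Thus $\|G^m\|^2\ge\rho(\Pi)^{2qm}$, and Lemma B.1 completes the proof. $\square$

### B.3 Proof of Theorem 4.2

Every sequence of $(k-1)^2+1$ distinct numbers contains a monotone subsequence of length $k$ (Erdős & Szekeres, 1935). Hence there are $k=\lceil\sqrt n\rceil\ge32$ coordinates that $\pi$ and $\tau$ visit either in the same relative order or in opposite orders. Place $A_k$ on these coordinates and the identity on the others.

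Reversing a pass transposes its map. On the chosen group, $G$ therefore acts as $\Pi^2$ or as $\Pi^T\Pi$, and both have spectral radius at least $\rho(\Pi)^2$. By Lemma B.1,

$$\|G^m\|^2\ge\rho(\Pi)^{4m}\ge\exp(-1000\,\sigma m/n).\qquad\square$$

## C. Analysis of the Applications

### C.1 Proof of Corollary 5.1

Take $V=C^{1/2}$. The four passes act on the error $x$ by $G^TG$. When they are run from zero on the system $Cw=r$, they return $Pr$, where

$$P=V^{-1}(I-G^TG)V^{-T}.$$

By Eq. 3, the eigenvalues of $I-G^TG$ lie in $[\sigma/(\sigma+K^2),\,1]$. Hence $P$ is symmetric positive definite. The matrix $PC=V^{-1}(I-G^TG)V$ has the same eigenvalues, and the ratio $\kappa$ of the largest to the smallest is at most $1+K^2/\sigma$.

After $j$ iterations, preconditioned conjugate gradients multiplies the $C$-norm of the error by at most

$$2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^j$$

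(Saad, 2003). Since $C$ has unit diagonal, $\sigma\le1$, and the stated iteration count follows. $\square$

### C.2 Proof of Corollary 5.2

Write $E(x)=\|x\|^2-\|Gx\|^2$. We first use Eq. 2 to locate the numerical range of $G$.

For each $x$, Eq. 2 provides an intermediate iterate $x_*$ with $\|V^Tx_*\|\le K\sqrt{E(x)}$. By Lemma A.1, the difference between any two iterates of the period has the form $Vc$, where

$$\|c\|\le\|z\|+\|z'\|\le\sqrt{2E(x)}.$$

For $y\in\{x,Gx\}$, it follows that

$$\|y-x_*\|^2=\|y\|^2-\|x_*\|^2-2\langle y-x_*,x_*\rangle\le(1+2\sqrt2K)\,E(x)\le4K\,E(x).$$

In particular, $\|x-Gx\|\le4\sqrt{KE(x)}$. Splitting $x=x_*+(x-x_*)$, we obtain for all real $x$ and $x'$

$$|\langle x,(I-G)x'\rangle|\le(\sqrt2+8)K\sqrt{E(x)E(x')}\le10K\sqrt{E(x)E(x')}. \tag{18}$$

Let $v=x+\mathrm ix'$ be a complex unit vector, and let $\lambda=v^*Gv$. Expanding $v^*(I-G)v$ into four terms and applying Eq. 18 gives

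$$|1-\lambda|\le20K\,\big(E(x)+E(x')\big)=20K\,(1-\|Gv\|^2)\le40K\,(1-|\lambda|).$$

The last step uses $|\lambda|\le\|Gv\|\le1$.

Crouzeix & Palencia (2017) proved that, for every polynomial $\psi$, the norm $\|\psi(G)\|$ is at most $1+\sqrt2$ times the maximum of $|\psi|$ on the numerical range $\{v^*Gv:\|v\|=1\}$. Since $r^{m-1}(1-r)\le1/m$ for $r\in[0,1]$, we obtain

$$\|G^{m-1}(I-G)\|\le\frac{100K}m,\qquad E(G^{m-1}x)\le2\|x\|\,\|G^{m-1}(I-G)x\|\le\frac{200K}m\|x\|^2 .$$

The initial error is $x=-w^*$, and $\|X_i\|\le1$ implies $F(w)\le\|V^T(w-w^*)\|^2/n$. Applying Eq. 2 to the period that starts at $G^{m-1}x$ gives

$$\frac1h\sum_{s=0}^{h-1}F(w_s)\le\frac{200K^3\|w^*\|^2}{nm}=\frac{400K^3\|w^*\|^2}T.\qquad\square$$

For comparison, repeat any single order for $m\ge n^2/250$ passes, where $n\ge32$, so that $T=nm$. Take $n$ single-example tasks in $\mathbb R^n$ whose Gram matrix is $A_n$ with $\sigma=n^2/(500m)$. By Lemma B.1, there is a unit target for which the final squared error is at least $1/e$. The error norm never increases, so at every step of this run

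$$F(w)\ge\frac{\sigma}{e\,n}=\frac{n^2}{500\,e\,T}.$$
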